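\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\err}{\operatorname{err}}

\title{The Mirror Trap: from Non-Convexity to Spurious Local Minimizers and Anchor Thresholds for Sensor Network Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the loss function of the Sensor Network Localization (SNL) problem with $n$ random sensors, $m$ anchors, radio range $r$, inside degree $b$ and outside degree $c$.
Lei, Zhang and Ye proved that, for a fixed radius and fixed anchors, this function is non-convex with high probability.
We prove that it has a local minimizer whose average error is bounded away from zero.
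This holds for every region, all $b,c>0$, and every placement of up to a small constant times $nr^{bc+1}$ anchors.
We also determine the order of the barrier between this minimizer and the true solution.
We then find the order of the number of anchors that removes such minimizers in two regimes.
For a fixed radius, $b=2$, $c\ge1$ and a convex planar region other than a triangle, it is $n$.
For the planar loss function with $b=2$, $c=1$ on a convex region and $(\log n/n)^{1/3}\ll r\ll1$, it is $nr^2$ random anchors, the order of the average degree.
\end{abstract}

\section{Introduction}

In a sensor network, nearby devices measure their mutual distances.
A few of them, the anchors, know their positions, and the sensor network localization (SNL) problem asks for the positions of the others.
One can either minimize a loss function of the unknown positions by local search, or solve a semi-definite relaxation (SDR).

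The main theorem of Lei, Zhang and Ye \cite[Theorem 3.2]{LZY} is offered as evidence against the first approach.
It states that, for a fixed region, radius and set of anchors, the loss function of a random unit-disk network is non-convex with probability tending to one.
However, a non-convex function may well have a single local minimizer.
Li and Sun \cite{LS} pointed out that the theorem is less informative than a landscape analysis, and called for such an analysis in the unit-disk model.

In this paper, we show that under the same hypotheses there is an actual trap for local search.
The distances between sensors do not distinguish a network from its mirror image.
The anchors do, but to pass from one to the other the network must be folded, and a few anchors cannot pay for the fold.

\medskip\noindent\textbf{Related works}

Folds and flips are familiar in practice \cite{Priyantha,Moore,Yu}.
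The closest rigorous result is \cite[Theorem 3.4]{LZY}, which uses a mirror image to obtain a second local minimizer when the anchors of a locally rigid planar framework are almost collinear.
We take the use of a mirror image from there, but we need no degeneracy of the anchors.

For complete graphs without anchors and $b=c=2$, non-global local minimizers were found by Song et al.\ \cite{Song}, and for a set of configurations of positive measure by Criscitiello, McRae, Rebjock and Boumal \cite{CMRB}.
In that setting they disappear when the dimension is augmented \cite{CMRB,Cris}, and Yan and Zhao \cite{YZ} proved that one extra dimension suffices.
These theorems do not cover anchors or unit-disk graphs, and the examples do not describe a typical random network.

Rigidity of random unit-disk networks is studied in \cite{Shamsi,JM,AV}, and our Lemma \ref{rigid} is a version of the standard lateration argument.
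Three other ideas are borrowed.
Changes of orientation are known to cost surface energy in lattice spring models \cite{ALP}.
Lemma \ref{key} uses canonical paths \cite{JS}.
Lemma \ref{korn} is a discrete analogue of the classical integral representation of a vector field by its symmetric gradient \cite{Resh}.

\medskip\noindent\textbf{Our contributions}
\begin{itemize}
\item Our main theorem, Theorem \ref{main}, replaces non-convexity by a local minimizer with error of constant order, behind a barrier of order exactly $n^2r^{d+bc+1}$.
It keeps the full generality of \cite{LZY}, allows the radius to shrink, and allows linearly many anchors when the radius is fixed.
The trap is present in networks that the SDR solves exactly (Corollary \ref{spurious}).
\item For $c=1$ and $1\le b\le2$, which includes the loss function underlying the SDR, and for a range of shrinking radii, we show that $nr^b$ is the threshold number of random anchors for all local minimizers to be asymptotically correct (Corollary \ref{threshold}).
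\item For a fixed radius, we show that the linear number of anchors in the main theorem is optimal (Theorem \ref{benign}).
\end{itemize}

\noindent\textbf{Outline of the paper}

Section \ref{prelim} fixes the model.
Section \ref{trap} proves the main theorem.
Section \ref{anchors} establishes the anchor thresholds, and Section \ref{conclusion} lists what remains open.

\section{Preliminaries}\label{prelim}

We write $\|\cdot\|$ for the Euclidean norm, $B(z,\rho)$ for a closed ball, and $\e_1,\dots,\e_d$ for the standard basis.

The \emph{region} $U\subset\R^d$ is open, connected and bounded, with diameter $D$.
The \emph{sensors} $s_1,\dots,s_n$ are independent and uniform in $U$, and the \emph{anchors} are $a_1,\dots,a_m\in U$.
We discard the null event that the sensors are not in general position.
\emph{Random anchors} are uniform in $U$ and independent of each other and of the sensors.

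The set $N_x$ consists of the sensor--sensor pairs at distance at most $r$, and $N_a$ of the anchor--sensor pairs at distance at most $r$.
We assume $0<r\le D$, since larger radii give the same graph.
Let $x\in\R^{dn}$.
For $e=\{i,j\}\in N_x$ with $i<j$ put $x_e=x_i-x_j$, and for $e=(i,j)\in N_a$ put $x_e=x_j-a_i$.
The measured distance is $d_e=\|s_e\|$.

The \emph{loss function} with degrees $b,c>0$ is $F=F_x+F_a$, where
\[
F_x(x)=\sum_{e\in N_x}\bigl|\|x_e\|^b-d_e^b\bigr|^c,\qquad
F_a(x)=\sum_{e\in N_a}\bigl|\|x_e\|^b-d_e^b\bigr|^c .
\]
A local minimizer is \emph{spurious} if its loss is positive.
The \emph{error} and the \emph{barrier} of $x$ are
\[
\err(x)=\frac1n\sum_j\|x_j-s_j\|,\qquad
\operatorname{bar}(x)=\inf_\gamma\max_tF(\gamma(t))-F(x),
\]
where $\gamma$ ranges over continuous paths from $x$ to $s$.
If $F$ is convex, or only quasi-convex, every barrier is zero.

A \emph{mirror image} is a point $Ts=(Ts_1,\dots,Ts_n)$, where $T$ is an orientation-reversing isometry of $\R^d$.

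The framework is \emph{universally rigid} if $s$ is the only configuration with the measured distances in any $\R^k\supseteq\R^d$.
For a connected universally rigid framework, the SDR returns $s$ \cite[Theorem 2]{SoYe}.

Throughout,
\[
p=bc,\qquad K=nr^d .
\]
The letters $\kappa$ and $C$ denote small and large positive constants that may change from line to line.
Unless stated otherwise, they depend only on $U,b,c$.

\begin{lem}\label{regular}
Fix $\theta\in(0,1)$. With probability at least $1-Cr^{-d}e^{-\kappa K}$, every ball of radius $\theta r$ inside $U$ contains at least $\kappa K$ sensors, and every ball of radius $r$ contains at most $CK$ sensors. The constants may depend on $\theta$.
\end{lem}
\begin{proof}
Tile $\R^d$ by cubes of diameter $\theta r$. At most $Cr^{-d}$ of them meet $U$.
By Chernoff's inequality, with the stated probability each cube holds at most $CK$ sensors, and each cube inside $U$ holds at least $\kappa K$.
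A ball of radius $\theta r$ contains a cube, and a ball of radius $r$ meets at most $C$ cubes.
\end{proof}

We then call the sensors \emph{regular}. We always use a sufficiently small $\theta$ that depends only on $U$.
For regular sensors, a ball of radius $\rho\ge r$ contains at most $Cn\rho^d$ sensors, and
\begin{equation}\label{edges}
|N_x|\le CnK,\qquad |N_a|\le CmK .
\end{equation}

When $U$ is convex, fix a ball $B_0\subset U$.
Its image under the homothety with center $z\in U$ and ratio $r/(4D)$ is a ball
\begin{equation}\label{inner}
B(\zeta(z),\theta_0r)\subset U\cap B(z,r/4),
\end{equation}
where $\theta_0>0$ depends only on $U$.
In particular, $B(z,r/4)$ contains at least $\kappa K$ sensors if they are regular.

\begin{lem}\label{rigid}
Suppose that $B(z,r/4)$ contains at least $d+1$ sensors for every $z\in U$, and that the anchors do not lie on a hyperplane. Then the framework is universally rigid.
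\end{lem}
\begin{proof}
Let $x$ have the measured distances in $\R^k$.
The sensors in $B(z,r/2)$ form a clique and affinely span $\R^d$.
Hence there is a unique affine isometric embedding $T_z:\R^d\to\R^k$ with $T_zs_j=x_j$ for these sensors.
If $\|z-z'\|\le r/4$, then $T_z$ and $T_{z'}$ agree on the sensors in $B(z,r/4)$, so they are equal.
As $U$ is connected, $x=Ts$ for a single $T$.

For an anchor $a$, the function $y\mapsto\|a-Ty\|^2-\|a-y\|^2$ is affine and vanishes at $d+1$ affinely independent sensors.
It therefore vanishes at $y=a$, which gives $Ta=a$.
Since the anchors affinely span $\R^d$, we get $x=s$.
\end{proof}

\section{Spurious Local Minimizers of the Low-Dimensional Optimization}\label{trap}

We first outline the proof.
We construct a continuous function $\Phi$ that measures the average local orientation of a configuration.
It equals $1$ at $s$ and $-1$ at every mirror image.
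Lemma \ref{key} shows that $\Phi$ cannot vanish where the loss is small, and that a configuration with small loss and negative $\Phi$ is far from $s$.
We then minimize $F$ over a connected component of a sublevel set that contains a mirror image.

\subsection{Orientation of a Configuration}

\begin{lem}\label{key}
There is a constant $\kappa_1>0$ such that the following holds for regular sensors, with $H=\kappa_1n^2r^{d+p+1}$.
There is a continuous function $\Phi:\R^{dn}\to[-1,1]$ such that
\begin{enumerate}
\item[(i)] $\Phi(s)=1$, and $\Phi=-1$ at every mirror image;
\item[(ii)] if $F_x(x)\le H$, then $|\Phi(x)|\ge1/2$;
\item[(iii)] if $F_x(x)\le H$ and $\Phi(x)<0$, then $\err(x)\ge\kappa$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Construction.}
After a translation, $[-\lambda,2\lambda]^d\subset U$ for some $\lambda>0$.
Put $L=\lceil2(d+1)^2D/r\rceil$ and $h=\lambda/L$, so that $\kappa r\le h\le r/(2(d+1)^2)$.
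Choose $\delta=\delta(d)\in(0,1)$ such that $\det(u_1,\dots,u_d)\ge1/2$ whenever $\|u_i-\e_i\|\le\delta$ for all $i$.
Let $0<\eta\le\delta^2/(1024d^2)$ be a constant, depending only on $d$, that is fixed below.

The balls $B(h\alpha,\eta h)$ with $\alpha\in\{0,\dots,L+1\}^d$ are disjoint and lie in $U$.
Each contains at least $\kappa K$ sensors.
Select one sensor $\sigma(\alpha)$ from each ball, uniformly and independently.
In this proof the sensors are fixed, and probabilities refer only to auxiliary choices such as $\sigma$.

Given $x$, let $y_\alpha=x_{\sigma(\alpha)}$.
For each \emph{site} $\alpha\in\Lambda=\{0,\dots,L-1\}^d$, define
\[
u_{\alpha,i}=\frac{y_{\alpha+\e_i}-y_\alpha}{h},\qquad
f_\alpha=\chi\bigl(\det(u_{\alpha,1},\dots,u_{\alpha,d})\bigr),
\]
where $\chi(t)=\max\{-1,\min\{1,2t\}\}$. Set
\[
\Phi(x)=L^{-d}\sum_{\alpha\in\Lambda}\E f_\alpha .
\]
This is a finite average of continuous functions of $x$.
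For $x=s$ we have $\|u_{\alpha,i}-\e_i\|\le2\eta\le\delta$, so $f_\alpha=1$.
An orientation-reversing isometry changes the sign of every determinant. This proves (i).

\emph{Bad sites are expensive.}
The \emph{block} of a site $\alpha$ is $\alpha+\{0,1,2\}^d$.
Call $\alpha$ \emph{good} if
\[
\bigl|\|y_\beta-y_{\beta'}\|-h\|\beta-\beta'\|\bigr|\le3\eta h
\quad\text{for all $\beta,\beta'$ in its block},
\]
and \emph{bad} otherwise.
After translation and scaling by $1/h$, any sequence of good blocks with $\eta\to0$ has a subsequence converging to an isometric copy of $\{0,1,2\}^d$.
In such a copy the determinants are all $1$ or all $-1$.
We can therefore fix $\eta$ so small that
\begin{equation}\label{propagate}
\alpha\text{ good}\ \Longrightarrow\ f_\alpha\in\{-1,1\}\text{ and }f_{\alpha+\e_i}=f_\alpha\text{ whenever }\alpha+\e_i\in\Lambda .
\end{equation}
Let $\mu$ be the probability that a uniformly random site is bad.

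Two sensors selected in one block are at distance at most $(2\sqrt d+1)h\le r$, so they form an edge.
If $\alpha$ is bad, one such edge has $|\|x_e\|-d_e|>\eta h\ge\kappa r$.
Since $d_e\le r$, its term in $F_x$ is at least $\kappa r^p$.
A given edge is selected with probability at most $CK^{-2}$ and belongs to at most $3^d$ blocks.
Hence
\[
F_x(x)\ge\kappa K^2r^pL^d\mu\ge\kappa n^2r^{d+p}\mu .
\]
As $L\le C/r$, we can choose $\kappa_1$ so that $F_x(x)\le H$ implies $\mu\le1/(8dL)$.
Assume this from now on.

A \emph{line} is a set of $L$ sites that differ in one coordinate only. It is \emph{clean} if all its sites are good.
A uniformly random line of a given direction fails to be clean with probability at most $L\mu\le1/(8d)$.

\emph{Proof of (ii).}
Take independent uniform sites $\alpha,\alpha'$, and go from $\alpha$ to $\alpha'$ by changing the coordinates one at a time.
This uses $d$ lines, each uniformly distributed in its direction.
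If all are clean, then $f_\alpha f_{\alpha'}=1$ by \eqref{propagate}.
Thus $\E f_\alpha f_{\alpha'}\ge7/8-1/8=3/4$.

On the other hand, $f_\alpha$ depends on only $d+1$ of the selections.
For fixed $\alpha$, it is independent of $f_{\alpha'}$ for all but at most $(d+1)^2$ sites $\alpha'$, and every covariance is at most $1$.
Therefore
\[
\Phi(x)^2\ge\frac34-\frac{(d+1)^2}{L^d}\ge\frac14 .
\]

\emph{Proof of (iii).}
By (ii), $\Phi(x)\le-1/2$, so a uniform site $\alpha$ has $f_\alpha<0$ with probability at least $1/2$.
Let $\psi(t)=\min\{t+1,L-t\}/L$ for $-1\le t\le L$.
For each $i$, the probability that $\psi(\alpha_i)<1/(16d)$ is at most $1/(8d)$.
So with probability at least $1/4$ we have $f_\alpha<0$, all $d$ lines through $\alpha$ are clean, and $\psi(\alpha_i)\ge1/(16d)$ for all $i$.
Moreover, $f_\alpha<0$ forces $\|u_{\alpha,i}-\e_i\|>\delta$ for some $i$.
Let $I_{\alpha,i}$ be the indicator that the line through $\alpha$ in direction $i$ is clean. Then
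\begin{equation}\label{lower}
\frac{\delta^2}{64d}\le\sum_{i=1}^d\E\bigl[I_{\alpha,i}\,\psi(\alpha_i)\|u_{\alpha,i}-\e_i\|^2\bigr].
\end{equation}

Consider a clean line in direction $i$ with first site $\beta$.
For $0\le t\le L$, put $\beta^t=\beta+t\e_i$ and $\xi_t=(y_{\beta^t}-h\beta^t)\cdot\e_i$.
For $t<L$, the vector $u=u_{\beta^t,i}$ has norm at most $1+3\eta$, so
\[
\|u-\e_i\|^2=\|u\|^2-1+2(1-u\cdot\e_i)\le7\eta+\frac2h(\xi_t-\xi_{t+1}).
\]
We have $\psi(-1)=\psi(L)=0$ and $|\psi(t)-\psi(t-1)|\le1/L$.
Summation by parts, followed by $|\xi_t|\le\|x_{\sigma(\beta^t)}-s_{\sigma(\beta^t)}\|+\eta h$, gives
\begin{align*}
\frac1L\sum_{t=0}^{L-1}\psi(t)\|u_{\beta^t,i}-\e_i\|^2
&\le7\eta+\frac2{hL^2}\sum_{t=0}^L|\xi_t|\\
&\le8\eta+\frac2{\lambda L}\sum_{t=0}^L\|x_{\sigma(\beta^t)}-s_{\sigma(\beta^t)}\| .
\end{align*}
Now average over the $L^{d-1}$ lines and over $\sigma$.
Each sensor is selected with probability at most $C/K$, and $L^dK\ge\kappa n$.
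Hence each summand in \eqref{lower} is at most $8\eta+C\err(x)$.
Since $8d\eta\le\delta^2/(128d)$, we conclude that $\err(x)\ge\kappa$.
\end{proof}

\subsection{Common Spurious Local Minimizers}

\begin{thm}\label{main}
Let $U\subset\R^d$ be open, connected and bounded, and let $b,c>0$.
There are $\kappa,C>0$ such that, for all $n$ and $0<r\le D$, the following holds with probability at least $1-Cr^{-d}e^{-\kappa nr^d}$.
For every set of
\[
m\le\kappa\,nr^{bc+1}
\]
anchors in $U$, the loss function has a local minimizer $\hat x$ with
\[
\err(\hat x)\ge\kappa,\qquad
\kappa\,n^2r^{d+bc+1}\le\operatorname{bar}(\hat x)\le C\,n^2r^{d+bc+1}.
\]
\end{thm}

\begin{proof}
Assume that the sensors are regular, and take $H$ and $\Phi$ from Lemma \ref{key}.
Let $\tau_0=\inf_{z\in U}z\cdot\e_1$.
For $\tau\in[\tau_0,\tau_0+D]$, obtain $x(\tau)$ from $s$ by replacing the first coordinate $t$ of every sensor by $\tau-|t-\tau|$.
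This moving fold is a continuous path from the mirror image $x^0=x(\tau_0)$ to $s$.
Along it, every anchor edge has length at most $3D$. By \eqref{edges},
\begin{equation}\label{anchorcost}
F_a(x(\tau))\le C|N_a|\le Cmnr^d\le H/2,
\end{equation}
provided that the constant in the bound on $m$ is small enough.
In particular, $F(x^0)\le H/2$.

Let $W$ be the connected component of $\{F<H\}$ that contains $x^0$.
It is open and path-connected.
By Lemma \ref{key}, we have $\Phi\le-1/2$, and hence $\err\ge\kappa$, throughout $W$.

We claim that $F$ attains its infimum on $W$.
Translating a component of the graph that contains no anchor preserves $F$. It can be done continuously, so it also preserves $W$.
The inequality $F<H$ bounds the lengths of all edges.
Thus there is a bounded minimizing sequence in $W$.
A limit point $\hat x$ has $F(\hat x)\le H/2$, so a ball around it lies in $\{F<H\}$ and meets $W$.
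Therefore $\hat x\in W$, and $\hat x$ is a local minimizer because $W$ is open.

Every path from $\hat x$ to $s$ contains a point with $\Phi=0$, at which $F>H$.
Hence $\operatorname{bar}(\hat x)\ge H/2$.

For the upper bound, go from $\hat x$ to $x^0$ inside $W$ and then follow $x(\tau)$.
The fold is $1$-Lipschitz and is an isometry on each side of its hyperplane.
So only edges that cross the hyperplane contribute to $F_x$, each at most $r^p$.
Their endpoints are covered by $Cr^{1-d}$ balls of radius $r$, so there are at most $Cr^{1-d}K^2$ such edges.
Together with \eqref{anchorcost}, this gives $F\le Cn^2r^{d+p+1}$ along the whole path.
\end{proof}

\begin{cor}\label{spurious}
Fix $U,b,c$ and $r$, and let the constants depend on $r$ as well.
With probability at least $1-Ce^{-\kappa n}$, the following holds for every set of at most $\kappa n$ anchors not on a hyperplane.
The framework is universally rigid, and yet the loss function has a spurious local minimizer with error at least $\kappa$ and barrier at least $\kappa n^2$.

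If $U$ is convex, then for such anchors universal rigidity and spuriousness can be added to the conclusion of Theorem \ref{main}, with constants independent of $r$.
\end{cor}
\begin{proof}
Cover $U$ by finitely many balls of radius $r/8$ centered in $U$.
With probability at least $1-Ce^{-\kappa n}$, each contains at least $d+1$ sensors.
Every $B(z,r/4)$ with $z\in U$ contains one of these balls, so Lemma \ref{rigid} applies.
Thus $s$ is the only zero of $F$, and $F(\hat x)>0$.

For convex $U$, the hypothesis of Lemma \ref{rigid} on the sensors follows from \eqref{inner} when $K$ exceeds a constant.
For smaller $K$, the probability bound is vacuous once $C$ is large.
\end{proof}

The corollary includes the complete graph, and the anchors may be chosen after the sensors are seen.
If $d\ge bc+1$, for example $d=3$, $b=2$, $c=1$, then Theorem \ref{main} covers any fixed number of anchors for all $r\ge C(\log n/n)^{1/d}$.
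This is the order of the connectivity threshold.

\begin{rem}
For non-convexity alone, the exponentially small failure probability in \cite{LZY} improves to $e^{-\kappa n\log n}$ for large $n$, with constants depending on the fixed $r$ and $m$.
Put the origin in $U$.
As in \cite[Lemma 3.1]{LZY}, convexity gives $2F(0)\le F(s)+F(-s)$, so $\sum_{N_x}d_e^p\le Cn$.
By the pigeonhole principle, there is a clique of at least $\kappa n$ sensors.
For one of its members, the $p$th powers of the distances to the others sum to at most $C$.
So half of the clique lies within distance $Cn^{-1/p}$ of that member.
This has probability at most $n2^n(Cn^{-d/p})^{\kappa n}$.
\end{rem}

\section{Thresholds for the Number of Anchors}\label{anchors}

In this section $U$ is convex and $d\ge2$.
We write $m_j$ for the number of anchors adjacent to sensor $j$.

\subsection{Persistence of the Mirror Image}

For $c=1$, a mirror image can remain a local minimizer even when its loss is far above the cost of a fold.
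The reason is that a small deformation costs more on $N_x$ than it gains on $N_a$.
To prove this, we bound a displacement by the first-order changes that it causes in the edge lengths.

Let $\mathcal R=\{(As_j+t)_j:A^T=-A,\ t\in\R^d\}$ be the space of infinitesimal rigid motions.
For $v\in\R^{dn}$, put
\[
S(v)=\sum_{e\in N_x}|v_e\cdot s_e|,\qquad
g_i=\frac1K\sum_{e\in N_x,\ e\ni i}|v_e\cdot s_e| .
\]

\begin{lem}\label{korn}
For regular sensors, there is a linear map $\Pi:\R^{dn}\to\mathcal R$ such that, for all $v$ and $j$,
\[
\|v_j-(\Pi v)_j\|\le CR_j,\qquad
R_j:=\frac{g_j}r+\frac1{nr^2}\sum_i\frac{g_i}{(r+\|s_i-s_j\|)^{d-1}} .
\]
\end{lem}

\begin{proof}
\emph{Interpolation.}
For $z\in U$, consider the $d+1$ balls of radius $\theta_0r/(8d)$ centered at $\zeta(z)$ and at the points $\zeta(z)+\theta_0r\e_l/2$.
They are disjoint and lie in the ball \eqref{inner}, and each contains at least $\kappa K$ sensors.
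The centroids of these $d+1$ groups of sensors form a simplex with edge matrix $\frac{\theta_0r}2(I+E)$, where $\|E\|\le1/2$.
So the barycentric coordinates of $z$ with respect to this simplex are bounded by $C$.
Divide each coordinate equally among the sensors of its group.
This gives Borel weights $\varphi_i(z)$, vanishing unless $\|s_i-z\|\le r/4$, with
\[
\sum_i\varphi_i(z)=1,\qquad\sum_i\varphi_i(z)s_i=z,\qquad|\varphi_i(z)|\le C\min\{1,1/K\}.
\]
Define $V(z)=\sum_i\varphi_i(z)v_i$ and $G(z)=K^{-1}\sum_{\|s_i-z\|\le r}g_i$.

Whenever $\sum_i\nu_i=0$, we have the identity
\[
\Bigl(\sum_i\nu_iv_i\Bigr)\cdot\Bigl(\sum_i\nu_is_i\Bigr)
=-\sum_{i<k}\nu_i\nu_k\,(v_i-v_k)\cdot(s_i-s_k).
\]
Apply it to $\nu_i=\varphi_i(z)-\varphi_i(z')$ with $\|z-z'\|\le r/2$, and to $\nu_i=\mathbf 1_{i=j}-\varphi_i(z)$ with $\|s_j-z\|\le r/2$.
In both cases the support of $\nu$ is a clique inside $B(z,r)$. We obtain
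\begin{equation}\label{step}
\begin{aligned}
|(V(z)-V(z'))\cdot(z-z')|&\le CG(z),\\
|(v_j-V(z))\cdot(s_j-z)|&\le C(g_j+G(z)).
\end{aligned}
\end{equation}

\emph{Summation along segments.}
Put the origin at the center of $B_0$, and let $y,y'$ be independent and uniform in $B_0$.
Then $\E y=0$ and $\E yy^T=\varsigma I$ for a constant $\varsigma>0$. Set
\[
q_j=(v_j-V(y))\cdot(s_j-y),\qquad q=(V(y')-V(y))\cdot(y'-y).
\]
Let $J=\lceil2D/r\rceil$ and $z_l=s_j+\frac lJ(y-s_j)\in U$.
Since $s_j-y=J(z_l-z_{l+1})$ for every $l$, telescoping and \eqref{step} give
\[
|q_j|\le CJ\Bigl(g_j+\sum_{l=1}^JG(z_l)\Bigr).
\]
The point $z_l$ is uniform in a ball of radius at least $\kappa lr$.
Hence $P(\|z_l-s_i\|\le r)\le Cl^{-d}$, and this probability is zero unless $3lr\ge r+\|s_i-s_j\|$.
As $d\ge2$, its sum over $l$ is at most $Cr^{d-1}(r+\|s_i-s_j\|)^{1-d}$.
Therefore $\E|q_j|\le CR_j$.

Subdivide the segment from $y'$ to $y$ in the same way.
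Each subdivision point has density at most $C$, because one of $y,y'$ has weight at least $1/2$ in it.
Hence $\E|q|\le CJ^2n^{-1}\sum_ig_i\le CR_j$ for every $j$.

\emph{The rigid motion.}
Let $A=-\varsigma^{-1}\E[yV(y)^T]$ and $t=\varsigma^{-1}\E[(V(y)\cdot y)y]$. Both are linear in $v$.
Expanding $q_j$ and $q$ gives
\[
\E[q_jy]=-\varsigma(v_j-As_j-t),\qquad\E[q\,yy'^T]=\varsigma^2(A+A^T).
\]
So $(\Pi v)_j=\frac12(A-A^T)s_j+t$ satisfies the claim.
\end{proof}

We measure the concentration of the anchors by their \emph{load}
\[
M=\sup_{z\in U}\sum_{i=1}^m(r+\|z-a_i\|)^{1-d}.
\]

\begin{thm}\label{exact}
Let $c=1$ and $1\le b\le2$.
With probability at least $1-Cr^{-d}e^{-\kappa K}$, for every nonempty set of anchors with $M\le\kappa nr^b$, some mirror image is a local minimizer of the loss function, and its error is at least $\kappa$.
\end{thm}

\begin{proof}
Assume that the sensors are regular. We have $m_j\le(2r)^{d-1}M$.
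If sensor $j$ is adjacent to the anchor $a$, then $r+\|s_i-a\|\le2(r+\|s_i-s_j\|)$.
Each anchor has at most $CK$ neighbors, so
\[
\sum_jm_j(r+\|s_i-s_j\|)^{1-d}\le CKM .
\]
Since $\sum_ig_i=2S(v)/K$, Lemma \ref{korn} yields
\begin{equation}\label{weighted}
\sum_jm_j\|v_j\|\le\frac{CM}{nr^2}\,S(v)\qquad\text{for all }v\in\ker\Pi .
\end{equation}
The lemma also shows that $S$ is a norm on $\ker\Pi$, and that $\Pi$ is the identity on $\mathcal R$, where $S$ vanishes.
Thus $\R^{dn}=\mathcal R\oplus\ker\Pi$.

By \eqref{inner}, $N_a$ is nonempty, so $F_a$ attains its minimum over all mirror images at some $\hat x=\hat Ts$.
By Lemma \ref{key}, $\err(\hat x)\ge\kappa$.
Comparison with the mirror image $x^0$ from the proof of Theorem \ref{main} gives $F_a(\hat x)\le C|N_a|$.
So one anchor edge of $\hat x$ has length at most $C$, and then all have length at most $C+2D$.
As $b\ge1$, every term of $F_a$ is $C$-Lipschitz near $\hat x$.

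Consider the map $(T,v)\mapsto T(s+v)$, where $T$ is an orientation-reversing isometry and $v\in\ker\Pi$.
Its differential at $(\hat T,0)$ is onto, because $\R^{dn}=\mathcal R\oplus\ker\Pi$.
Hence every $x$ near $\hat x$ equals $T(s+v)$ with $(T,v)$ near $(\hat T,0)$.
For small $v$, Taylor's formula and $b\,d_e^{b-2}\ge r^{b-2}$ give
\[
F_x(x)\ge r^{b-2}S(v)-O(\|v\|^2)\ge\tfrac12r^{b-2}S(v).
\]
The implied constant depends on the instance, which affects only the size of the neighborhood.
By \eqref{weighted},
\[
F_a(x)\ge F_a(Ts)-C\sum_jm_j\|v_j\|\ge F(\hat x)-\frac{CM}{nr^2}S(v).
\]
When $M\le\kappa nr^b$, adding the two inequalities gives $F(x)\ge F(\hat x)$.
\end{proof}

\subsection{Accuracy of Local Minimizers with Many Anchors}

Let $b,c\ge1$.
For a configuration $x$, put $w_j=x_j-s_j$ and $w_e=x_e-s_e$.
Let $\Delta_e$ be the left derivative at $\tau=1$ of
\[
\tau\mapsto\bigl|\|s_e+\tau w_e\|^b-d_e^b\bigr|^c .
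\]
It exists because this function is a composition of two finite convex functions.
Moving a local minimizer toward $s$ cannot decrease the loss, so every local minimizer satisfies
\begin{equation}\label{radial}
\sum_{e\in N_x\cup N_a}\Delta_e\le0 .
\end{equation}

\begin{thm}\label{accurate}
Let $b,c\ge1$ and $nr^d\ge C\log n$, and take $m\ge1$ random anchors.
With probability at least $1-C/n$, every local minimizer $x$ satisfies
\[
\err(x)\le Cr\Bigl(1+\frac nm\Bigr)^{1/(bc)}+\frac{C\log n}{mr^{d-1}} .
\]
\end{thm}

\begin{proof}
The sensors are regular with probability at least $1-C/n$. Assume this.

If $\|w_e\|\le4r$, the function defining $\Delta_e$ is $Cr^p$-Lipschitz on $[0,1]$.
If $\|w_e\|>4r$, then $\frac34\|w_e\|\le\|x_e\|\le\frac54\|w_e\|$, $d_e\le\|x_e\|/3$ and $x_e\cdot w_e\ge\frac34\|w_e\|^2$. Hence
\[
\Delta_e=bc\,(\|x_e\|^b-d_e^b)^{c-1}\|x_e\|^{b-2}\,x_e\cdot w_e\ge\kappa\|w_e\|^p .
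\]
In both cases $\Delta_e\ge\kappa\|w_e\|^p-Cr^p$.
By \eqref{radial} and \eqref{edges}, $\sum_e\|w_e\|^p\le Cr^p(n+m)K$.
H\"older's inequality gives
\begin{equation}\label{holder}
\begin{aligned}
\Sigma_a&:=\sum_{e\in N_a}\|w_e\|\le CmKr(1+n/m)^{1/p},\\
\Sigma_x&:=\sum_{e\in N_x}\|w_e\|\le CnKr(1+m/n)^{1/p}.
\end{aligned}
\end{equation}

Let $\ell=\max\{r,\ D\min\{1,(16\log n/m)^{1/d}\}\}$.
By convexity, an anchor falls in $B(s_j,\ell)$ with probability at least $(\ell/D)^d$.
With probability at least $1-1/n$, every $B(s_j,\ell)$ contains at least $\frac12m(\ell/D)^d$ anchors.
This is trivial if $\ell=D$, and follows from Chernoff's inequality otherwise.

If $\ell=r$, then $\Sigma_a=\sum_jm_j\|w_j\|\ge\kappa mK\err(x)$, and \eqref{holder} finishes the proof.

Suppose that $\ell>r$. Then $m\ell^d\le C\log n$, and in particular $m\le Cn$.
For $z\in U$, let $\omega(z)$ be the mean of $\|w_i\|$ over the sensors in $B(z,r/4)$. There are at least $\kappa K$ of them.
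If $\|z-z'\|\le r/2$, averaging the triangle inequality over pairs of sensors gives
\[
|\omega(z)-\omega(z')|\le\frac C{K^2}\sum_{e\in N_x,\ e\subset B(z,r)}\|w_e\| .
\]
For an anchor $a\in B(s_j,\ell)$, cut the segment from $s_j$ to $a$ into $\lceil2\|s_j-a\|/r\rceil$ equal steps.
Each edge is counted in at most $C$ of the steps.
Comparing $\|w_j\|$ first with $\omega(s_j)$ and then with $\omega(a)$, we get
\[
\|w_j\|\le\omega(a)+\frac CK\sum_{e\in N_x,\ e\ni j}\|w_e\|
+\frac C{K^2}\sum_{e\in N_x,\ e\subset B(s_j,2\ell)}\|w_e\| .
\]
Average this over the anchors in $B(s_j,\ell)$, and then over $j$.
A ball of radius $2\ell$ contains at most $Cn\ell^d$ sensors, and $\sum_i\omega(a_i)\le C\Sigma_a/K$. Therefore
\[
\err(x)\le\frac{C\Sigma_a}{mK}+C\Bigl(\frac\ell r\Bigr)^d\frac{\Sigma_x}{nK}.
\]
The claim follows from \eqref{holder}, $m\le Cn$ and $\ell^d\le C\log n/m$.
\end{proof}

\begin{cor}\label{threshold}
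Let $c=1$ and $1\le b\le2$. Let $n\to\infty$ and $r\to0$ with $nr^{b+d-1}\ge C\log n$, and take $m\ge d+1$ random anchors.
With probability tending to one:
\begin{enumerate}
\item[(i)] if $m\le\kappa nr^b$, there is a spurious local minimizer with error at least $\kappa$;
\item[(ii)] if $m/(nr^b)\to\infty$, all local minimizers have error $o(1)$, uniformly.
\end{enumerate}
\end{cor}

\begin{proof}
Since $b\ge1$, we eventually have $K\ge C\log n$.
For fixed $z$, the variables $X_i=r^{d-1}(r+\|z-a_i\|)^{1-d}$ are independent, lie in $[0,1]$, and have mean at most $Cr^{d-1}$.
From $\E e^{X_i}\le e^{2\E X_i}$, we get $\sum_iX_i\le Cmr^{d-1}+2\log n$ with probability at least $1-n^{-2}$.
Moving $z$ by at most $r$ changes the sum by a factor of at most $2^{d-1}$.
A union bound over an $r$-net of at most $Cr^{-d}\le Cn$ points gives
\[
M\le C(m+r^{1-d}\log n)
\]
with probability at least $1-C/n$.
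Now (i) follows from Theorem \ref{exact} and Lemma \ref{rigid}, since the anchors almost surely do not lie on a hyperplane.

For (ii), the bound in Theorem \ref{accurate} is at most $C(r^b+nr^b/m)^{1/b}+Cnr^b/m$.
\end{proof}

\subsection{Optimality of a Linear Number of Anchors}

Finally, we show that $\kappa n$ in Corollary \ref{spurious} cannot be replaced by a large multiple of $n$.
Here the constants may depend on $r$.

\begin{thm}\label{benign}
Let $U\subset\R^2$ be convex and not a triangle. Fix $r$, $b=2$ and $c\ge1$, and take $m\ge Cn$ random anchors.
With probability at least $1-Ce^{-\kappa m}$, the only local minimizer of the loss function is $s$.
\end{thm}

\begin{proof}
Write $w_e=tu$ with $t\ge0$ and $\|u\|=1$, and put $Y=-u\cdot s_e\in[-r,r]$.
The function defining $\Delta_e$ is $|\tau^2t^2-2\tau tY|^c$. Hence
\[
\Delta_e=2c\,t^c\,\Gamma(t,Y),\qquad
\Gamma(t,Y)=|t-2Y|^{c-1}\operatorname{sgn}(t-2Y)\,(t-Y),
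\]
with the conventions $\operatorname{sgn}0=-1$ and $0^0=1$.
The value $\Gamma(t,Y)$ is negative only if $t/2\le Y<t$, so $\Gamma\ge-C$ for $|Y|\le r$. Therefore
\begin{equation}\label{sensorpart}
\sum_{e\in N_x}\Delta_e\ge-Cn\sum_j\|w_j\|^c .
\end{equation}

For $\vartheta=(z,u,t)$ in the compact set $\Theta=\operatorname{cl}(U)\times S^1\times[0,4r]$, define
\[
\gamma_\vartheta(a)=\mathbf 1_{\|a-z\|\le r}\,\Gamma\bigl(t,u\cdot(a-z)\bigr).
\]
We claim that $\E\gamma_\vartheta(a)>0$ when $a$ is uniform in $U$.
Let $k(Y)$ be the length of the chord $\{y\in Q:u\cdot(y-z)=Y\}$ of the convex body $Q=\operatorname{cl}(U)\cap B(z,r)$.
The expectation is a positive multiple of $\int\Gamma(t,Y)k(Y)\,dY$.
We have $\Gamma(t,Y)>0$ for $Y\notin[0,t]$, which settles the case $t=0$.

Let $t>0$. The function $k$ is concave on its support, which is an interval containing $0$.
So $k(Y)/Y$ is non-increasing for $Y>0$. Pairing $Y$ with $t-Y$ gives
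\[
\int_0^t\Gamma(t,Y)k(Y)\,dY
=\int_{t/2}^t(2Y-t)^{c-1}\bigl[Yk(t-Y)-(t-Y)k(Y)\bigr]\,dY\ge0 .
\]
If the expectation were zero, $k$ would be supported on $[0,t]$ and $k(Y)/Y$ would be constant on $(0,t)$.
The triangle spanned by $z$ and the chord at $Y=t$ would then have the same area as $Q$, and so would equal $Q$.
But either $Q=\operatorname{cl}(U)$, or the boundary of $Q$ contains a circular arc.
So $Q$ is not a triangle, and the claim follows.

The functions $\gamma_\vartheta$ are uniformly bounded.
For each $\vartheta$ and almost every $a$, the map $\vartheta'\mapsto\gamma_{\vartheta'}(a)$ is continuous at $\vartheta$.
By dominated convergence, each $\vartheta$ has a neighborhood over which the infimum of $\gamma_{\vartheta'}(a)$ still has positive mean.
Cover $\Theta$ by finitely many such neighborhoods and apply Hoeffding's inequality to each infimum.
With probability at least $1-Ce^{-\kappa m}$,
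\[
\sum_{i=1}^m\gamma_\vartheta(a_i)\ge\kappa m\qquad\text{for all }\vartheta\in\Theta .
\]
This extends to all $t\ge4r$, because $\Gamma(t,Y)$ increases in $t$ there when $|Y|\le r$.

Taking $z=s_j$ and $tu=w_j$, we obtain $\sum_{N_a}\Delta_e\ge\kappa m\sum_j\|w_j\|^c$.
For $m\ge Cn$, this and \eqref{sensorpart} contradict \eqref{radial} unless $x=s$.
\end{proof}

\section{Conclusions and Future Work}\label{conclusion}

In the setting where the SNL loss function was known to be non-convex, it has, with high probability, a local minimizer far from the true positions.
If the anchors do not lie on a hyperplane, this minimizer is spurious, while the SDR solves the same instance exactly.
Adding edges does not remove it, and for a fixed radius neither does any placement of $o(n)$ anchors.

The following questions are not settled here.
\begin{itemize}
\item \emph{Shrinking radius with $c>1$.}
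Theorem \ref{main} gives a trap up to order $nr^{bc+1}$ anchors, while Theorem \ref{accurate} needs more than order $nr^{bc}$.
We closed this gap only for $c=1$ and $1\le b\le2$.
\item \emph{The smallest radii when $d<bc+1$.}
For instance, with $d=2$, $b=2$, $c=1$, our existence results require $r$ to be at least of order $n^{-1/3}$.
\item \emph{Algorithms and dimension augmentation.}
We do not estimate how often a random start reaches the trap.
Our argument also says nothing about local minimizers in a higher dimension, where a mirror image can be rotated back without a fold.
\end{itemize}

\end{document}
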